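# Universal Covariance Sampling: A Direct Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Romero and Leus showed that a selection of samples preserves the identifiability of every linear model built from Toeplitz covariance matrices if and only if every lag occurs between two selected indices. We prove this theorem directly from the definitions, with no basis, rank computation or auxiliary lemma. Sufficiency is the classical remark that each diagonal of the covariance matrix is observed. For necessity, white noise plus an echo at a missing lag still looks white after sampling. The same proof covers banded Toeplitz matrices. One further observation, that a pair of samples can be shifted until it starts in the first period, gives the three theorems of Romero and Leus on periodic samplers.**

## I. Problem Statement

Suppose that the covariance matrix $\mathbf{\Sigma}$ of a zero-mean random vector $\boldsymbol{x}=[x[0],\dots,x[K-1]]^T\in\mathbb{C}^K$ is an unknown real linear combination of the Toeplitz covariance matrices in a known set $\mathcal{S}$. Only the samples indexed by a set $\mathcal{I}$ are recorded. We ask which sets $\mathcal{I}$ preserve the identifiability of the coefficients, whatever $\mathcal{S}$ may be. The main theorem of Romero and Leus [1, Theorem 1] gives the answer: those whose differences include all of $0,1,\dots,K-1$.

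### A. Relation to the Known Proofs

The proof in [1] and the later one in [2] both reduce the question to a basis of the Hermitian Toeplitz matrices, and then decide whether its $2K-1$ elements stay independent after sampling. Both steps can be omitted.

- If all lags occur, $\mathbf{\Sigma}$ can be read from the covariance of the recorded samples. This observation is classical [3], [4].
- If a lag is missing, two explicit stationary signals become indistinguishable to second order. This example replaces the linear algebra and needs no check of positive semidefiniteness.

The theorems below are those of [1], and our contribution is the shorter route to them. Sec. VI compares the arguments and gives the origin of each ingredient.

### B. Paper Structure

Secs. II and III fix the sampling model and the criterion. Sec. IV proves the main theorem and its periodic form. Sec. V covers infinitely many periods and banded matrices. No proof relies on a cited result.

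## II. Non-uniform and Multi-coset Sampling

A *sampler* is a non-empty set $\mathcal{I}\subset\{0,\dots,K-1\}$. (The empty set identifies nothing and produces no lag, so nothing is lost by excluding it.) The covariance matrix of the recorded samples is the principal submatrix

$$\phi(\mathbf{\Sigma})=[\Sigma_{m,n}]_{m,n\in\mathcal{I}}.$$

Write $(n)_N\in\{0,\dots,N-1\}$ for the residue of $n$ modulo $N$. A *multi-coset* sampler repeats a non-empty pattern $\mathcal{P}\subset\{0,\dots,N-1\}$ over $L$ periods, so that $K=NL$ and

$$\mathcal{I}=\{n:\ 0\le n<NL,\ (n)_N\in\mathcal{P}\}. \tag{1}$$

Every sampler has this form with $L=1$.

## III. The Identifiability Criterion

Let $\mathcal{S}=\{\mathbf{\Sigma}_0,\dots,\mathbf{\Sigma}_{Q-1}\}$ consist of $K\times K$ Toeplitz covariance matrices, that is, Hermitian positive semidefinite matrices that are constant along each diagonal. This is the setting of [1, Sec. IV-A]. Before and after sampling, the model reads

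$$\mathbf{\Sigma}=\sum_i\alpha_i\mathbf{\Sigma}_i,\qquad \phi(\mathbf{\Sigma})=\sum_i\alpha_i\phi(\mathbf{\Sigma}_i),\qquad \boldsymbol{\alpha}\in\mathbb{R}^Q. \tag{2}$$

We say that $\mathbf{\Sigma}$ *determines* $\boldsymbol{\alpha}$ if the map $\boldsymbol{\alpha}\mapsto\mathbf{\Sigma}$ is injective, and likewise for $\phi(\mathbf{\Sigma})$.

*Definition 1:* A sampler meets the *covariance sampling criterion* for $\mathcal{S}$ if $\phi(\mathbf{\Sigma})$ determines $\boldsymbol{\alpha}$ whenever $\mathbf{\Sigma}$ does.

## IV. Universal Samplers

A matrix is *$p$-banded* if its $(m,n)$ entry vanishes for $|m-n|>p$. Every $K\times K$ matrix is $(K-1)$-banded, so the banded and unrestricted problems can be handled together.

*Definition 2:* Let $0\le p\le K-1$. A sampler is *$p$-universal* if it meets the criterion for every finite set $\mathcal{S}$ of $p$-banded Toeplitz covariance matrices. It is *universal* if this holds with $p=K-1$.

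The banded notion is called quasi-universality in [1].

### A. The Main Theorem

*Definition 3:* The *difference set* of $\mathcal{A}\subset\mathbb{Z}$ is

$$\Delta(\mathcal{A})=\{m-n:\ m,n\in\mathcal{A},\ m\ge n\}.$$

***Theorem 1:*** *For $0\le p\le K-1$, a sampler $\mathcal{I}$ is $p$-universal if and only if $\{0,\dots,p\}\subset\Delta(\mathcal{I})$. In particular, it is universal if and only if $\Delta(\mathcal{I})=\{0,\dots,K-1\}$.*

*Proof:* Suppose that every $d\in\{0,\dots,p\}$ lies in $\Delta(\mathcal{I})$. Then $\phi(\mathbf{\Sigma})$ contains an entry $\Sigma_{n+d,n}$ for each such $d$. These entries determine the matrix $\mathbf{\Sigma}$ in (2), because it is Hermitian, Toeplitz and $p$-banded. Hence $\phi(\mathbf{\Sigma})$ determines $\boldsymbol{\alpha}$ whenever $\mathbf{\Sigma}$ does.

Suppose instead that some $d\in\{0,\dots,p\}$ is missing. Then $d\ge1$, since $\mathcal{I}$ is non-empty. Let $w[n]$ be zero-mean, unit-variance white noise and put

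$$x[n]=\frac{w[n]+w[n-d]}{\sqrt2}. \tag{3}$$

Its covariance matrix $\boldsymbol{C}$ has $1$ on the main diagonal, $1/2$ on the diagonals $\pm d$ and $0$ elsewhere. Thus $\boldsymbol{C}$ and the identity $\boldsymbol{I}_K$ are non-proportional $p$-banded Toeplitz covariance matrices, and for $\mathcal{S}=\{\boldsymbol{I}_K,\boldsymbol{C}\}$ the matrix $\mathbf{\Sigma}$ determines $\boldsymbol{\alpha}$. But no two indices of $\mathcal{I}$ differ by $d$, so $\phi(\boldsymbol{C})=\phi(\boldsymbol{I}_K)$. The sampler therefore confuses $\boldsymbol{\alpha}=(1,0)$ with $\boldsymbol{\alpha}=(0,1)$. ∎

With $K=NL$ and $p=K-1$, this is [1, Theorem 1].

As an illustration, take $K=5$ and $\mathcal{I}=\{0,1,4\}$, which misses $d=2$. The three recorded samples of (3) use the noise at times $\{0,-2\}$, $\{1,-1\}$ and $\{4,2\}$. These pairs are disjoint, so the recorded samples are uncorrelated.

The first half of the proof does not use positive semidefiniteness, and the second uses only real covariance matrices with coefficients $0$ and $1$. The proof therefore applies unchanged if $\mathcal{S}$ may contain indefinite Hermitian Toeplitz matrices, as in [2], if the signals are real, or if the coefficients are powers and must be non-negative.

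The counterexample also uses the fewest possible matrices. A non-zero Toeplitz covariance matrix has a positive main diagonal, so its image under $\phi$ is non-zero, and no one-element set $\mathcal{S}$ can violate the criterion.

### B. Periodic Samplers

For a multi-coset sampler, the condition in Theorem 1 can be expressed through the pattern $\mathcal{P}$. The following observation does this for all the remaining results.

***Lemma 1:*** *Let $\mathcal{I}$ be given by (1), where $L$ may be infinite. An integer $d\ge0$ lies in $\Delta(\mathcal{I})$ if and only if some $a\in\mathcal{P}$ satisfies*

$$(a+d)_N\in\mathcal{P}\qquad\text{and}\qquad a+d<NL. \tag{4}$$

*Proof:* If (4) holds, then $a$ and $a+d$ belong to $\mathcal{I}$. Conversely, if $n,n+d\in\mathcal{I}$, take $a=(n)_N\in\mathcal{P}$. Then $(a+d)_N=(n+d)_N\in\mathcal{P}$ and $a+d\le n+d<NL$. ∎

*Definition 4:* A set $\mathcal{P}\subset\{0,\dots,N-1\}$ is a *sparse ruler* of length $N-1$ if $\Delta(\mathcal{P})=\{0,\dots,N-1\}$.

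***Theorem 2:*** *For finite $L$, the set $\mathcal{I}$ in (1) is a sparse ruler of length $NL-1$ if and only if $\mathcal{P}$ is a sparse ruler of length $N-1$.*

*Proof:* Let $0\le r<N$. If $\mathcal{P}$ is a sparse ruler, choose $a$ with $a,a+r\in\mathcal{P}$. Then (4) holds for $d=lN+r$ and every $0\le l<L$.

If $\mathcal{I}$ is a sparse ruler, apply Lemma 1 to $d=(L-1)N+r$. The inequality in (4) becomes $a+r<N$. Hence $a+r=(a+d)_N\in\mathcal{P}$, and $r\in\Delta(\mathcal{P})$. ∎

By Theorems 1 and 2, the smallest universal multi-coset samplers for given $N$ and $L$ are the repetitions of the smallest sparse rulers of length $N-1$.

## V. Circular Rulers

Circular rulers arise when the inequality in (4) holds automatically.

*Definition 5:* Let $\Delta_N(\mathcal{P})=\{(b-a)_N:\ a,b\in\mathcal{P}\}$. The pattern $\mathcal{P}$ is a *circular sparse ruler* of length $N-1$ if $\Delta_N(\mathcal{P})=\{0,\dots,N-1\}$.

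If $0\le d\le N(L-1)$, then $a+d<NL$ for every $a\in\mathcal{P}$. The same is true for all $d\ge0$ if $L=\infty$. In either case, Lemma 1 reduces to

$$d\in\Delta(\mathcal{I})\iff(d)_N\in\Delta_N(\mathcal{P}). \tag{5}$$

### A. Infinitely Many Periods

***Theorem 3:*** *For $L=\infty$, the set $\mathcal{I}$ in (1) has $\Delta(\mathcal{I})=\{0,1,2,\dots\}$ if and only if $\mathcal{P}$ is a circular sparse ruler of length $N-1$.*

*Proof:* Equivalence (5) holds for all $d\ge0$, and these integers cover every residue modulo $N$. ∎

Such a set is an *infinite periodic sparse ruler* in the terminology of [1]. Each of its periods is a translate of $\mathcal{P}$, so this is [1, Theorem 3].

### B. Banded Matrices

***Theorem 4:*** *Let $L$ be finite and $N-1\le p\le N(L-1)$. The sampler (1) is $p$-universal if and only if $\mathcal{P}$ is a circular sparse ruler of length $N-1$.*

*Proof:* By Theorem 1, the sampler is $p$-universal exactly when $0,\dots,p$ lie in $\Delta(\mathcal{I})$. Since $p\le N(L-1)$, equivalence (5) applies to all these lags. Since $p\ge N-1$, they cover every residue modulo $N$. ∎

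By Theorem 3, an equivalent condition is that the periodic continuation of $\mathcal{I}$ be an infinite periodic sparse ruler. This is the form given in [1, Theorem 4] for $N\le p\le N(L-1)$.

## VI. Relation to Previous Work

The proof of the main theorem in [1] first shows that universality can be tested on a basis of the real span of the Toeplitz covariance matrices. It then takes $2K-1$ real and imaginary basis matrices, argues that their sampled versions are independent when none vanishes, and finds the vanishing ones by comparing supports. Apart from the identity, these basis matrices are indefinite. The argument thus also needs the standard fact, left implicit there, that Toeplitz covariance matrices span all Hermitian Toeplitz matrices.

The closest later proof is that of Romero, López-Valcarce and Leus [2, Theorem 3]. It passes to complex coefficients (Lemmas 3 and 4 there), derives a rank criterion (Theorem 1), reduces universality to one basis (Lemma 5), and evaluates the rank of a block matrix. The restriction to positive semidefinite matrices is handled separately (Lemmas 1 and 2). These tools also serve other purposes in [2], such as designing samplers for a prescribed $\mathcal{S}$. From both arguments, the proof in Sec. IV-A keeps only the fact that diagonal $d$ is observed exactly when $d\in\Delta(\mathcal{I})$.

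The ingredients used here are familiar. Reading one covariance value per lag underlies minimum-redundancy arrays [3] and is spelled out by Eldar, Li, Musco and Musco [4, Sec. 2.2], so no novelty is claimed for the sufficiency half. The signal (3) is a textbook moving average [5]. Toeplitz matrices near the identity serve as hard instances in the quantitative lower bounds of [4] and of Cheng and Chen [6], and the pair $\{\boldsymbol{I}_K,\boldsymbol{C}\}$ is an exact, elementary counterpart of that idea. We have not seen Theorem 1 proved from this pair, although an argument this short may be known informally.

Spectral estimation with periodically missing samples goes back at least to Jones [7]. Theorems 2–4 come from [1], and periodic and banded designs are developed further in [2]. Each of the three proofs in [1] separates pairs within one period from pairs that cross into the next. Lemma 1 removes that case distinction.

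## VII. Conclusions

For Toeplitz covariance models, the characterization of universal samplers follows from two facts: an observed lag reveals its diagonal, and a missing lag hides an echo. The linear and circular ruler conditions for periodic samplers then follow from the single test (4), according to whether the end of the observation window matters.
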